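# The critical number of parameters for robust inference and variable selection in smooth nonlinear models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many parameters a nonlinear model can have before root-$n$ inference and the oracle property become impossible. We consider identifiable, well-conditioned models whose fixed-bandwidth modal criterion has $j$th Taylor coefficient at most $(Ka_j)^j$ in $L^4$, where $(a_j)$ is nondecreasing and doubling. The critical dimension for this class is $p^*=n/a_{\lceil\log n\rceil}^2$. If $p\le cp^*$ for a small constant $c$, a jackknife of order $\log n$ gives asymptotically exact confidence intervals with length of order $n^{-1/2}$. If $p=o(p^*)$ and the nonzero coefficients exceed $n^{-1/2+\delta}$, it yields the oracle property. If $p\ge C_\delta p^*$, the class contains a model in which no procedure can detect a coefficient of size $n^{-\delta}$. For analytic criteria, $p^*$ is proportional to $n$, with no logarithmic loss.

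**Keywords:** Oracle property; Diverging number of parameters; Modal regression; Jackknife; Minimax lower bound

## 1. Introduction

Modal regression replaces the squared residual by a kernel of the residual. The criterion resists outliers and needs no error moments (Yao, Lindsay and Li 2012; Yao and Li 2014). Lv, Zhu and Yu (2014) applied it to the nonlinear model

$$y_i=g(x_i;\beta^*)+\varepsilon_i,\qquad \beta^*\in\mathbb R^p, \tag{1.1}$$

where $g$ is known and $p$ grows with $n$. They added a SCAD penalty to $\sum_i\phi_h(y_i-g(x_i;b))$, where $\phi_h$ is the $N(0,h^2)$ density. Following Fan and Peng (2004), they obtained the oracle property for a local maximizer when $p^3/n\to0$ and the nonzero coefficients are much larger than $\sqrt{p/n}$. This leaves open how large $p$ can be if any estimator is allowed.

Uncorrected M-estimators generally have bias of order $p/n$, so their centered normal limit fails near $p=\sqrt n$ (Portnoy 1988; Lin et al. 2024). For general estimating equations, Lin et al. (2024) showed that the ordinary jackknife extends the range to about $n^{2/3}$. Corrections of higher order were developed by Robins et al. (2008) and Bonhomme, Jochmans and Weidner (2024). For functionals with $\alpha$ derivatives, the sharp limit is $n^{1-1/\alpha}$ (Ibragimov, Nemirovskii and Khasminskii 1986; Koltchinskii and Li 2023). Closest to our work, Chang and Kuchibhotla (2026) reached $p\log^2n=o(n)$ for the projection parameter of linear regression.

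Results with $p$ proportional to $n$ have mostly relied on special structure, such as a Gaussian-type design (El Karoui et al. 2013; Sur and Candès 2019) or a nearly correct linear mean (Cattaneo, Jansson and Newey 2018).

We make three contributions.

First, we treat general estimating equations with a well-conditioned Jacobian. Suppose that their first $O(\log n)$ Taylor coefficients grow at most geometrically, at rate $\gamma$, and that crude pilot estimates are available. We construct an estimator whose coordinates differ from the ideal linear statistic by $O(\gamma\sqrt p/n)$, provided $\gamma^2(p+\log n)\le cn$. For bounded $\gamma$, under fourth-moment and nondegeneracy conditions, it has a centered normal limit even when $p$ is a small multiple of $n$. The design distribution is unknown and its coordinates need not be independent.

Second, for model (1.1) with the identifiability and smoothness described in the abstract, we prove the oracle property when $p=o(p^*)$ and the signals exceed $n^{-1/2+\delta}$. For analytic criteria, $p^3/n\to0$ is thus replaced by $p/n\to0$.

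Third, we show that the order of $p^*$ is optimal, in the worst case over each smoothness class. This includes the Gevrey classes. It also includes quasi-analytic classes, where the compactly supported perturbations used in the usual lower bounds do not exist.

The estimator is a grouped jackknife of high order (Quenouille 1956; Schucany, Gray and Owen 1971), applied to a polynomial approximation of the root of the equation. The parameter $\gamma$ is modeled on Smale's (1986) invariant for Newton's method. The main step is a comparison of the jackknife variance with a complex Gaussian integral, which removes a factorial from the direct bound. Complex Gaussian noise was used for unbiased estimation by Stefanski (1989). Our lower bound adapts the second-moment method for a planted signal (Montanari, Reichman and Zeitouni 2015).

Section 2 defines the procedure and states the theorems. Section 3 describes the computation, Section 4 gives examples and Section 5 concludes. The conditions and proofs are in the Appendix.

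## 2. Methodology and asymptotic properties

### 2.1. Corrected modal estimation and variable selection procedure

Let $Z_i=(x_i,y_i)$ be independent and identically distributed. The modal score is

$$\psi(Z;b)=\nabla_b\,\phi_h(y-g(x;b)), \tag{2.1}$$

but the construction applies to any estimating function $\psi$ with values in $\mathbb R^p$ and $E\psi(Z;\beta^*)=0$. Put

$$\Xi=-E\nabla\psi(Z;\beta^*),\qquad \Omega=E\psi(Z;\beta^*)\psi(Z;\beta^*)^T.$$

Let $b_0$ and $\Xi_0$ be pilot values of $\beta^*$ and $\Xi$, obtained from other data. Suppose that $n=km$ with $\log n\le k\le2\log n$. Each observation defines the polynomial maps

$$T_i(v)=\sum_{j=0}^k\frac1{j!}D^j\psi(Z_i;b_0)[v,\dots,v],\qquad \Phi_i(v)=v+\Xi_0^{-1}T_i(v). \tag{2.2}$$

The vector $\beta^*-b_0$ is almost a fixed point of $E\Phi_i$.

For a polynomial map $F$, the equation $v=tF(v)$ has a unique formal power series solution $\sum_{l\ge1}t^lv_l(F)$. Here $v_l$ is a homogeneous polynomial of degree $l$ in the coefficients of $F$. Set

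$$P(F)=v_1(F)+\dots+v_k(F).$$

Divide the sample into $k$ blocks of size $m$. For a nonempty $S\subset\{1,\dots,k\}$, let $\bar\Phi_S$ be the average of $\Phi_i$ over the blocks in $S$. The corrected estimator is

$$\hat\beta=b_0+\sum_{S\ne\emptyset}(-1)^{k-|S|}\frac{|S|^k}{k!}\,P(\bar\Phi_S). \tag{2.3}$$

For model (1.1) with $n$ observations in total, we take $k=\lceil\log n\rceil$ and proceed as follows. In each use of (2.3), fewer than $k$ observations are dropped to make the blocks equal.

1. Use $2n_0$ observations to compute the pilots of Lemma A.3.
2. Split the remaining observations into $L$ equal groups. Apply (2.3) to each group to obtain $\hat\beta^{(1)},\dots,\hat\beta^{(L)}$.
3. Select $\hat{\mathcal A}=\{j:|\operatorname{median}_l\hat\beta^{(l)}_j|>\lambda/2\}$.
4. Set the other coefficients to zero. Apply (2.3) to the selected submodel, using the restricted pilots and all observations not used in Step 1. Call the result $\hat\beta^{\rm sel}$.

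### 2.2. Asymptotic properties

The first theorem concerns a general estimating function. Condition (A1) bounds $\|\Xi^{-1}\|$ by $K$. Condition (A2) bounds the $j$th directional Taylor coefficient of $\psi$ near $\beta^*$ by $K\gamma^{(j-1)_+}$ in $L^q$, for $j\le k+1$.

**Theorem 1.** *Suppose that (A1) and (A2) hold with $q=2$. There are $c,C>0$, depending only on $K$, with the following property. Let the pilots be fixed, and let*

$$\|b_0-\beta^*\|\le c/\gamma,\qquad\|\Xi_0-\Xi\|\le c,\qquad\gamma^2(p+k)\le cn. \tag{2.4}$$

*(a) For every unit vector $u$,*

$$u^T(\hat\beta-\beta^*)=\frac1n\sum_{i=1}^nu^T\Xi^{-1}\psi(Z_i;\beta^*)+R,\qquad |ER|\le\frac C{n^2},\qquad ER^2\le\frac{C\gamma^2p}{n^2}. \tag{2.5}$$

*(b) Consider a sequence of such problems with $K$ fixed and $n\to\infty$. Suppose also that (A2) holds with $q=4$, that $\gamma\le n^{1/3}$, and that $u^T\Xi^{-1}\Omega\Xi^{-T}u$ is bounded away from zero. Then $s_n^2=\operatorname{Var}(u^T\hat\beta)$ has exact order $1/n$, and*

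$$u^T(\hat\beta-\beta^*)/s_n\xrightarrow{d}N(0,1).$$

**Remark 1.** When $\gamma$ is bounded, the pilots need only a small constant accuracy, and $p/n$ need not tend to zero. In that regime $ns_n^2$ can exceed the sandwich variance. Independent groups give valid intervals without an estimate of the excess.

We now return to model (1.1). A *profile* is a sequence $1\le a_1\le a_2\le\cdots$ with $a_1\le K$ and $a_{2j}\le Ka_j$. Conditions (C1)–(C3) require a conditionally unbiased and nondegenerate score, Taylor coefficients of the criterion bounded by $(Ka_j)^j$, and global identifiability. Define

$$p^*=n/a_k^2,\qquad k=\lceil\log n\rceil,\qquad\mathcal A=\{j:\beta_j^*\ne0\}.$$

**Theorem 2 (Confidence intervals and oracle property).** *Suppose that (C1)–(C3) hold, with $h$, $K$ and the profile known and not depending on $n$.*

*(a) Fix $L\ge2$ and take $n_0=\lfloor n/4\rfloor$. There is $c>0$ such that the following holds if $p\le cp^*$. For any sequence of unit vectors $u$, the Student interval computed from $u^T\hat\beta^{(1)},\dots,u^T\hat\beta^{(L)}$ has asymptotically exact coverage for $u^T\beta^*$ and length $O_p(n^{-1/2})$.*

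*(b) Suppose that $p/p^*\to0$ and $\min_{j\in\mathcal A}|\beta_j^*|\ge\lambda=n^{-1/2+\delta}$ for a fixed $\delta>0$. Take a fixed odd $L>1/\delta$ and $n_0=\lceil a_k\sqrt{n(p+k)}\rceil$. Then $\Pr(\hat{\mathcal A}=\mathcal A)\to1$ and, for any sequence of unit vectors $u\in\mathbb R^{\mathcal A}$,*

$$\frac{\sqrt n\,u^T(\hat\beta^{\rm sel}_{\mathcal A}-\beta^*_{\mathcal A})}{(u^T\Xi_{\mathcal A}^{-1}\Omega_{\mathcal A}\Xi_{\mathcal A}^{-1}u)^{1/2}}\xrightarrow{d}N(0,1). \tag{2.6}$$

*Here $\Xi_{\mathcal A}$ and $\Omega_{\mathcal A}$ are the principal submatrices indexed by $\mathcal A$.*

**Theorem 3 (Sharpness).** *Fix a profile, $h>0$ and $\delta\in(0,1/2)$. There are constants $K$ and $C_\delta$ such that the following holds for all large $n$ and all $p\ge C_\delta p^*$. Let $x\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$ be independent. There is a regression function $g$, satisfying (C1)–(C3) at every $\beta^*\in\Theta=\{b:\|b\|\le n\}$, for which*

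$$\inf_{\tilde\beta_1}\sup_{\beta^*\in\Theta_\delta}\Pr\Big(|\tilde\beta_1-\beta_1^*|\ge\tfrac12n^{-\delta}\Big)\ge\frac13,\qquad\inf_{\tilde{\mathcal A}}\sup_{\beta^*\in\Theta_\delta}\Pr(\tilde{\mathcal A}\ne\mathcal A)\ge\frac13 .$$

*Here $\Theta_\delta$ consists of the vectors in $\Theta$ whose nonzero coordinates are at least $n^{-\delta}$ in absolute value. The infima are over all procedures, which may use $g$ and the laws of $x$ and $\varepsilon$.*

**Remark 2.** Multiplying $p$ by a constant therefore takes the best worst-case error from $n^{-1/2}$ to at least order $n^{-\delta}$. Three profiles illustrate where this happens.

| Smoothness of the criterion | $a_j$ | Order of $p^*$ |
|---|---|---|
| Analytic | $1$ | $n$ |
| Quasi-analytic of Denjoy type | $\log(ej)$ | $n/(\log\log n)^2$ |
| Gevrey of order $1+\nu$ | $j^\nu$ | $n/(\log n)^{2\nu}$ |

## 3. A power series algorithm

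The derivative tensors in (2.2) never have to be formed. To compute $P(\bar\Phi_S)$, start from $v^{(0)}(t)=0$ and repeat the following two steps for $l=1,\dots,k$.

**Score step.** Expand $\psi(Z_i;b_0+v^{(l-1)}(t))$ in the scalar $t$ up to order $k$. Average over the blocks in $S$, and call the result $\bar\psi(t)$.

**Update step.** Set $v^{(l)}(t)=t\{v^{(l-1)}(t)+\Xi_0^{-1}\bar\psi(t)\}$, discarding powers above $t^k$.

Since $v^{(l-1)}(0)=0$, the expansion in the score step agrees with $T_i(v^{(l-1)}(t))$ up to order $k$. Each update determines one more coefficient of the formal solution. Hence $P(\bar\Phi_S)=v^{(k)}(1)$.

For $k=\lceil\log n\rceil$ there are at most $2n^{0.7}$ sets $S$. Given the pilots, (2.3) thus needs $O(n^{1.7}\log n)$ univariate Taylor expansions of the score and polynomially many matrix operations. The pilots of Lemma A.3 use a search over nets, and we make no claim about their running time. Any independent pilots satisfying (2.4) can replace them.

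## 4. Examples

In Sections 4.1 and 4.2, assume that $Exx^T\succeq cI$ and $\|x^Tv\|_{L^q}\le C\sqrt q\,\|v\|$ for all $v$ and all $q\ge1$. Given $x$, let $\varepsilon$ be symmetric, with

$$E(\phi_h''(\varepsilon)|x)\le-c,\qquad E(\phi_h'(\varepsilon)^2|x)\ge c,\qquad\Pr(|\varepsilon|\le C\,|\,x)\ge\tfrac12 .$$

Normal, contaminated normal, Student and Cauchy errors all qualify. Their scale may depend on $x$ in any way, provided it is bounded above and below.

### 4.1. Nonlinear parametrizations

Let $g(x;b)=x^TM(b)$. Suppose that, within distance one of $\Theta$, the map $M$ is bi-Lipschitz and $\|D^jM(b)[v,\dots,v]\|/j!\le(Ca_j)^j$ for unit $v$ and $j\ge1$.

Condition (C1) is immediate. For (C3), take $\varrho(t)=\sqrt{1+t^2}$. By symmetry and convexity, $E\{\varrho(\varepsilon+s)-\varrho(\varepsilon)\,|\,x\}$ has exact order $\min(|s|,s^2)$. Averaging over $x$, with the Paley–Zygmund inequality for the lower bound, gives (C3).

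For (C2), Fourier inversion gives $\|\phi_h^{(l)}\|_\infty\le C^l\sqrt{l!}$ for $l\ge1$. Let $M_i$ be the Taylor coefficients of $t\mapsto M(b+tv)$. By the chain rule and Hölder's inequality, the $j$th coefficient of the criterion has $L^4$ norm at most

$$\sum_{l=1}^j\frac{C^l}{\sqrt{l!}}\sum_{\substack{i_1+\dots+i_l=j\\ i_1,\dots,i_l\ge1}}\ \prod_{s=1}^l\|x^TM_{i_s}\|_{L^{4l}}\le\sum_{l=1}^j\binom{j-1}{l-1}\frac{(C\sqrt l)^l}{\sqrt{l!}}(Ca_j)^j\le(C'a_j)^j .$$

Thus linear models and analytic reparametrizations have $p^*=n$. The Gaussian kernel matters in this calculation: its factor $1/\sqrt{l!}$ offsets the growth of the design moments.

### 4.2. Index models

Let $g(x;b)=G(x^Tb)$, where $G'\ge c$ and $\|G^{(j)}\|_\infty\le C^jj!$ for $j\ge1$. Conditions (C1) and (C3) follow as before. The $j$th coefficient of the criterion is at most $C^j|x^Tv|^j$, so (C2) holds with $a_j=\sqrt j$. Theorem 2 applies with $p^*$ of order $n/\log n$.

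The same calculation gives (A2) for the logistic regression score, with $\gamma=C\sqrt{\log n}$.

### 4.3. Projection parameters

Let $\psi(Z;b)=x(y-x^Tb)$, with no assumption that the regression is linear. Suppose that $y$ and the unit projections of $x$ have bounded eighth moments, and that $Exx^T\succeq cI$ and $\Omega\succeq cI$. Then (A1) and (A2) hold with $q=4$ and $\gamma=1$.

The last paragraph of the proof of Lemma A.3, applied to $Exx^T$ and $Exy$, supplies the pilots. Theorem 1(b), applied to independent groups, then gives asymptotically exact root-$n$ intervals for $p\le cn$. For this parameter, Chang and Kuchibhotla (2026) require $p\log^2n=o(n)$.

## 5. Conclusions

For the smooth, identifiable classes considered here, the number of parameters that permits root-$n$ inference is determined by the derivatives of order up to about $\log n$. Well below $p^*$, corrected modal regression has the oracle property for signals above $n^{-1/2+\delta}$. Above a constant multiple of $p^*$, no method has it throughout the class.

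The constants are not optimized and the bandwidth is fixed. Theorem 3 concerns the worst model in each class. In particular, it does not decide whether the factor $\log n$ in Section 4.2 is necessary for index models.

## Appendix: Proofs

The constants $c$ and $C$ may change from line to line but never depend on $n$ or $p$. We write $(k)_j=k(k-1)\cdots(k-j+1)$. Standard facts about nets, Gaussian concentration and Dudley's bound can be found in Vershynin (2018).

Theorem 1 uses the following conditions.

**(A1)** $E\psi(Z;\beta^*)=0$ and $\|\Xi^{-1}\|\le K$.

**(A2)** For some $\gamma\ge1$, the function $\psi(Z;\cdot)$ is $k+1$ times continuously differentiable on the ball $\|b-\beta^*\|\le1/\gamma$. For $b$ in this ball, unit vectors $w,v$ and $0\le j\le k+1$,

$$\|w^TD^j\psi(Z;b)[v,\dots,v]\|_{L^q}\le K\,j!\,\gamma^{(j-1)_+}.$$

Theorems 2 and 3 use the following conditions, with $\psi$ given by (2.1).

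**(C1)** $E(\phi_h'(\varepsilon)|x)=0$, $\Xi\succeq K^{-1}I$ and $\Omega\succeq K^{-1}I$.

**(C2)** The function $g(x;\cdot)$ is infinitely differentiable. For $\|b-\beta^*\|\le1$, unit $v$ and $j\ge1$,

$$\Big\|\frac1{j!}\frac{d^j}{dt^j}\phi_h(y-g(x;b+tv))\Big|_{t=0}\Big\|_{L^4}\le(Ka_j)^j.$$

**(C3)** The parameter $\beta^*$ lies in a known set $\Theta\subset\{b:\|b\|\le n\}$, and $b\mapsto g(x;b)$ is $K$-Lipschitz from $\Theta$ to $L^2$. There is a known 1-Lipschitz function $\varrho$ such that $\Delta(b)=E\{\varrho(y-g(x;b))-\varrho(\varepsilon)\}$ satisfies

$$K^{-1}\omega(\|b-\beta^*\|)\le\Delta(b)\le K\omega(\|b-\beta^*\|),\qquad b\in\Theta,$$

where $\omega(t)=\min(t,t^2)$.

**Remark 3.** In the upper bounds, (C3) is used only to construct the pilots.

We use the polarization inequality several times: the norm of a symmetric $j$-linear map is at most $e^j$ times its norm on the diagonal.

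### The variance bound

Let $\mathcal E$ be the complexification of a finite-dimensional real vector space, equipped with a norm. Let $Y$ be a centered real random element of $\mathcal E$, and let $G$ be centered Gaussian with the same covariance. Assume that

$$E|\ell(Y)|^2\le\sigma^2\|\ell\|^2\ \text{ for all }\ell\in\mathcal E^*,\qquad E\|G\|\le\sigma\sqrt p. \tag{A.1}$$

**Lemma A.1.** *Let $f$ be holomorphic near the ball $\{F:\|F-\mu\|\le1/10\}$, with $|f|\le M$ on that ball. If $Y_1,\dots,Y_j$ are independent, real and centered, with the covariance of $Y$, then*

$$E|D^jf(\mu)[Y_1,\dots,Y_j]|^2\le j!\,M^2(C\sigma)^{2j}(p+j)^{j-1}.$$

**Proof.** Write $G=\sum_r\zeta_rA_r$, with real elements $A_r$ and independent standard normal $\zeta_r$. The left side depends only on the covariance, and equals

$$Q=\sum_{r_1,\dots,r_j}|D^jf(\mu)[A_{r_1},\dots,A_{r_j}]|^2 .$$

Let $W=\sum_rz_rA_r$, where the $z_r$ are independent circular complex Gaussians with $E|z_r|^2=1$. Distinct monomials $z^\alpha$ are orthogonal, and $E|z^\alpha|^2=\alpha!$. Hence every symmetric tensor $U$ of order $j-1$ satisfies

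$$E|U[z,\dots,z]|^2=(j-1)!\,\|U\|_{\rm HS}^2.$$

Apply this with the last argument of $D^jf(\mu)$ fixed at $A_r$, and sum over $r$. Since $\sum_r|\ell(A_r)|^2\le\sigma^2\|\ell\|^2$ by (A.1), we get

$$(j-1)!\,Q=E\sum_r|D^jf(\mu)[W,\dots,W,A_r]|^2\le\sigma^2\|D^jf(\mu)\|^2\,E\|W\|^{2j-2}.$$

Cauchy's estimate on a polydisc gives $\|D^jf(\mu)\|\le M(10j)^j\le M(10e)^jj!$. Also, $W$ has the law of $(G+iG')/\sqrt2$, with $G'$ an independent copy of $G$. Gaussian concentration therefore gives $E\|W\|^{2j-2}\le\{C\sigma^2(p+j)\}^{j-1}$. Substituting these bounds proves the lemma. □

### The fixed point

From now on, $\mathcal E$ is the space of polynomial maps $F(v)=\sum_{j=0}^kF_j[v,\dots,v]$ from $\mathbb C^p$ to itself, where $F_j$ is symmetric and $j$-linear. Let $\rho=c_1/\gamma$, with $c_1$ a small constant. Using operator norms on the right, define

$$\|F\|=\sum_{j=0}^k\max(j,1)\,\rho^{j-1}\|F_j\|.$$

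On the ball $\|v\|\le\rho$, the map $F$ is bounded by $\rho\|F\|$ and has Lipschitz constant at most $\|F\|$. If $\|F\|<1$, it therefore has a unique fixed point $v(F)$ in that ball. The function $v$ is holomorphic, being a locally uniform limit of polynomial iterates. Its homogeneous expansion at zero is $\sum_lv_l$, and Cauchy's estimate gives

$$\|v_l(F)\|\le\rho\|F\|^l. \tag{A.2}$$

Put $\mu=E\Phi_1$ and $Y=\Phi_1-\mu$.

**Lemma A.2.** *Assume (A1), (A2) and (2.4). If $c_1$ and then $c$ are chosen small enough, the following hold.*

*(i) $\|\mu\|\le1/100$. On the ball $\|F-\mu\|\le1/10$ we have $\|P(F)\|\le\rho$ and $\|P(F)-v(F)\|\le\rho n^{-2}$.*

*(ii) Condition (A.1) holds with $\sigma=C/\rho$, and $\|\ell(Y)\|_{L^q}\le\sigma\|\ell\|$ for all $\ell\in\mathcal E^*$.*

*(iii) With $v^*=v(\mu)$, we have $\|b_0+v^*-\beta^*\|\le Cn^{-2}$ and, for unit $u$,*

$$\|u^TDv(\mu)[Y]-u^T\Xi^{-1}\psi(Z_1;\beta^*)\|_{L^2}\le Cn^{-2}.$$

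**Proof.** Polarize (A2) and separate real and imaginary parts. For complex unit vectors this gives

$$\|w^TD^j\psi(Z;b)[w_1,\dots,w_j]\|_{L^q}\le C^{j+1}j!\,\gamma^{(j-1)_+}. \tag{A.3}$$

We also have $\|\Xi_0^{-1}\|\le2K$. Write $\eta=\beta^*-b_0$.

(i) By (A1) and (A.3),

$$\|\mu_0\|\le C\|\eta\|,\qquad\|\mu_1\|\le C(\|\Xi_0-\Xi\|+\gamma\|\eta\|),\qquad\|\mu_j\|\le C^{j+1}\gamma^{j-1}\quad(j\ge2).$$

Thus $\|\mu\|\le C(c/c_1+c+c_1)\le1/100$. On the stated ball, $\|F\|\le0.11<e^{-2}$. The other claims follow from (A.2) and $k\ge\log n$.

(ii) The dual unit ball for the norm $\|F_j\|$ is the absolutely convex hull of the evaluations $F_j\mapsto w^TF_j[w_1,\dots,w_j]$ at unit vectors. For $\|\ell\|\le1$, (A.3) therefore gives

$$\|\ell(Y)\|_{L^q}\le\sum_{j=0}^k\max(j,1)\rho^{j-1}C^{j+1}\gamma^{(j-1)_+}\le C/\rho.$$

Let $G_j$ be the component of $G$ of degree $j$. Restricting each of its $j+1$ unit vectors to a $1/(2j+2)$-net changes its norm by a factor of at most two. There remain at most $(4j+5)^{2p(j+1)}$ Gaussian evaluations. Hence $E\|G_j\|\le C^{j+1}\gamma^{(j-1)_+}\sqrt p$. Summing as above gives $E\|G\|\le C\sqrt p/\rho$.

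(iii) Taylor's formula with integral remainder and (A1) give $\|\mu(\eta)-\eta\|\le C\gamma^k\|\eta\|^{k+1}$. Since $\|\eta\|\le\rho$ and $\mu$ is a contraction on that ball,

$$\|v^*-\eta\|\le Cc^k/\gamma\le Cn^{-2}/\gamma .$$

Let $\bar T=ET_1$, so that $\bar T(v^*)=0$. Differentiating the fixed point equation gives

$$Dv(\mu)[Y]=(I-D\mu(v^*))^{-1}Y(v^*)=\{-D\bar T(v^*)\}^{-1}T_1(v^*).$$

Apply Taylor's formula at $b_0+v^*$, and then move from $b_0+v^*$ to $\beta^*$. By (A.3), both

$$\|D\bar T(v^*)+\Xi\|\qquad\text{and}\qquad\sup_{\|w\|=1}\|w^T\{T_1(v^*)-\psi(Z_1;\beta^*)\}\|_{L^2}$$

are at most $C(Cc_1)^k+C\gamma\|v^*-\eta\|\le Cn^{-2}$. This proves (iii). □

### Proof of Theorem 1(a)

Put $Y_r=\sqrt m(\bar\Phi_{\{r\}}-\mu)$ for $r=1,\dots,k$. These are independent and centered, with the covariance of $Y$. For a function $f$ holomorphic near $\mu$, define

$$B_j(f)=\frac{m^{-j/2}}{(k)_j}\sum_{|S|=j}D^jf(\mu)[Y_r:r\in S].$$

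Let $f=u^TP$. The function $(t,F)\mapsto t^kf(F/t)$ is a homogeneous polynomial of degree $k$. Evaluate its symmetric $k$-linear form at the points $(1,\bar\Phi_{\{r\}})$, $r=1,\dots,k$. By the polarization identity, the result is $u^T$ times the sum in (2.3). On the other hand,

$$t^kf(F/t)=\sum_{j=0}^k\frac{t^{k-j}}{j!}D^jf(\mu)[F-t\mu,\dots,F-t\mu].$$

Polarizing this expression term by term gives the exact identity

$$u^T\hat\beta=u^T\{b_0+P(\mu)\}+\sum_{j=1}^kB_j(u^TP). \tag{A.4}$$

Terms indexed by different sets $S$ are centered and orthogonal. Moreover, $(k)_j\ge(k/e)^j$. For $f$ as in Lemma A.1 and $j\le k$, it follows that

$$E|B_j(f)|^2=\frac{E|D^jf(\mu)[Y_1,\dots,Y_j]|^2}{j!\,(k)_j\,m^j}\le\frac{CM^2}{\rho^2n}\Big\{\frac{C\gamma^2(p+j)}n\Big\}^{j-1}. \tag{A.5}$$

Take $M=\rho$. By (2.4), the expression in braces is at most $1/2$. Hence

$$\sum_{j=2}^kE|B_j(u^TP)|^2\le\frac{C\gamma^2}{n^2}\sum_{j\ge2}(p+j)2^{2-j}\le\frac{C\gamma^2p}{n^2}.$$

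By Lemma A.2, the constant term of (A.4) is within $Cn^{-2}$ of $u^T\beta^*$. By (A.5) with $M=\rho n^{-2}$, replacing $P$ by $v$ in $B_1$ costs at most $Cn^{-2}$ in $L^2$. Finally, Lemma A.2(iii) shows that $B_1(u^Tv)$ is within $Cn^{-2}$ of the linear term in (2.5). □

### Proof of Theorem 1(b)

Orthogonality and the calculation above show that $s_n^2$ has exact order $1/n$. For a fixed $J$, set

$$U_J=\sqrt n\sum_{j=1}^JB_j(u^Tv).$$

By (A.4) and (A.5), the squared $L^2$ distance from $U_J$ to $\sqrt n\,u^T(\hat\beta-\beta^*)$ is at most $C2^{-J}+o(1)$. Also, $\operatorname{Var}U_J$ is bounded above and away from zero, uniformly in $J$. It is therefore enough to prove asymptotic normality of the standardized $U_J$ for each $J$. The constants below may depend on $J$.

*Step 1: fourth moments.* Allow any of the $Y_r$ to be replaced by independent copies of $G$. In either case $\|\ell(Y_r)\|_{L^4}\le C\sigma\|\ell\|$. Put $V_S=D^{|S|}v(\mu)[Y_r:r\in S]$. We claim that, for $1\le|S|\le J$,

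$$\sup_{\|w\|=1}\|w^TV_S\|_{L^4}\le C(\gamma\sqrt p)^{|S|-1}. \tag{A.6}$$

Summing over coordinates shows that (A.6) implies

$$\big\|\,\|V_S\|\,\big\|_{L^4}\le C\sqrt p\,(\gamma\sqrt p)^{|S|-1}. \tag{A.7}$$

Differentiate $v(F)=F(v(F))$ once in each direction $Y_r$, $r\in S$. Writing $\Pi(S)$ for the set of partitions of $S$, we obtain

$$(I-D\mu(v^*))V_S=\sum_{\pi\in\Pi(S),\,|\pi|\ge2}D^{|\pi|}\mu(v^*)[V_T:T\in\pi]+\sum_{r\in S}\ \sum_{\pi\in\Pi(S\setminus\{r\})}D^{|\pi|}Y_r(v^*)[V_T:T\in\pi].$$

The matrix on the left has an inverse of norm at most two. In each term on the right, the random factors are independent. Since $\|v^*\|\le\rho/100$, we have $\|D^lF(v^*)\|\le C\rho^{1-l}\|F\|$ for $F\in\mathcal E$ and $l\le J$.

We use induction on $|S|$. In a term of the first sum with $l$ blocks, condition on all blocks but one. Apply (A.6) to that block and (A.7) to the others. The $L^4$ norm of a unit projection is at most

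$$C\gamma^{l-1}p^{(l-1)/2}(\gamma\sqrt p)^{|S|-l}.$$

In a term of the second sum with $l$ blocks, condition on everything except $Y_r$, and apply (A.7) to all blocks. The corresponding bound is

$$C\gamma^lp^{l/2}(\gamma\sqrt p)^{|S|-1-l}.$$

Both equal $C(\gamma\sqrt p)^{|S|-1}$. The case $|S|=1$ is the second bound with $l=0$. This proves (A.6).

*Step 2: Gaussian replacement.* The statistic $U_J$ is affine in each $Y_r$. Let $\Delta_r$ be the part that is linear in $Y_r$.

Martingale differences satisfy $\|\sum_id_i\|_{L^4}^2\le C\sum_i\|d_i\|_{L^4}^2$, by the Burkholder and Minkowski inequalities. Apply this successively to the indices of $S\setminus\{r\}$, starting with the largest and including the indices already fixed in the initial $\sigma$-field. With (A.6), this gives

$$\|\Delta_r\|_{L^4}\le C\sum_{j\le J}\frac{\sqrt n\,m^{-j/2}}{(k)_j}\,k^{(j-1)/2}(\gamma\sqrt p)^{j-1}\le Ck^{-1/2}.$$

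Replace the $Y_r$ by Gaussians one at a time. For a test function with three bounded derivatives, the first two Taylor terms match at each replacement. The total change in expectation is therefore $O(k\cdot k^{-3/2})$, which tends to zero. The variance of $U_J$ is unchanged.

*Step 3: the Gaussian case.* Now $U_J$ is a polynomial in a standard Gaussian vector. The second-order Poincaré inequality (Chatterjee 2009, Theorem 2.2) bounds its total variation distance from the normal law with the same mean and variance by

$$2\sqrt5\,(E\|\nabla U_J\|^4)^{1/4}(E\|\nabla^2U_J\|_{\rm op}^4)^{1/4}/\operatorname{Var}U_J .$$

Each $Y_r$ is the image of a standard Gaussian vector under a linear map of norm at most $\sigma$. Every fixed $L^s$ norm of $\|Y_r\|/\sqrt m$ is $O(\sqrt k)$, and $\|D^jv(\mu)\|\le C\rho$ for $j\le J$. The triangle inequality bounds the gradient factor by $Ck^{J/2}$ and the Hessian factor by $Ck^{J/2}\gamma/\sqrt n$. Their product tends to zero, because $\gamma\le n^{1/3}$ and $k\le2\log n$. □

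### The pilots

**Lemma A.3.** *Assume (C1)–(C3). Let $n_0\le n/2$, and suppose that $\tau=\sqrt{(p+k)/n_0}$ is below a small constant. There are estimators based on $2n_0$ observations such that*

$$\|b_0-\beta^*\|+\|\Xi_0-\Xi\|\le C\tau$$

*with probability tending to one.*

**Proof.** We use the median of $N$ block means (see Lugosi and Mendelson 2019). For a variable with standard deviation $s$, its error exceeds $Cs\sqrt{N/n_0}$ with probability at most $e^{-N/8}$. Take $N$ to be a large multiple of $p+k$.

Put $R_i=2n\cdot2^{-i}$ and $c_2=1/(20K^2)$. Let $\mathcal N_i$ be a maximal $c_2R_i$-separated subset of $\Theta$. On the first $n_0$ observations, let $\hat D(b,b')$ be the median-of-means estimate of $\Delta(b)-\Delta(b')$.

At most $C^p$ points of $\mathcal N_i$ lie within $3R_i$ of $\beta^*$, and $O(\log n)$ indices have $R_i\ge\tau$. By a union bound, with probability tending to one, $\hat D$ has error at most $C\tau R_i$ for all pairs of such points and all such indices.

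Start from any $b^{(0)}\in\Theta$. Let $b^{(i+1)}$ minimize $\max_{b'}\hat D(b,b')$, where $b$ and $b'$ range over the points of $\mathcal N_i$ within $2R_i$ of $b^{(i)}$. Suppose that $\|b^{(i)}-\beta^*\|\le R_i$. Then one of these points, $b^\circ$, is within $c_2R_i$ of $\beta^*$. Comparison with $b^\circ$ gives

$$\Delta(b^{(i+1)})\le2\Delta(b^\circ)+C\tau R_i\le2Kc_2\,\omega(R_i)+C\tau R_i<\frac{\omega(R_i)}{4K},$$

as long as $R_i\ge C'\tau$. By (C3), $\|b^{(i+1)}-\beta^*\|\le R_{i+1}$. Stop at the first $R_i<C'\tau$, and call the current point $b_0$.

On the next $n_0$ observations, estimate $-Ew^T\nabla\psi(Z;b_0)v$ by the median of means, for all $w,v$ in a $1/4$-net of the unit sphere. With probability tending to one, all of these at most $9^{2p}$ errors are $O(\tau)$. Let $\Xi_0$ minimize the largest discrepancy between $w^T\Xi_0v$ and these estimates. Then $\|\Xi_0+E\nabla\psi(Z;b_0)\|\le C\tau$. Finally, (C2) with $j=3$ gives $\|\Xi+E\nabla\psi(Z;b_0)\|\le C\|b_0-\beta^*\|$. □

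### Proof of Theorem 2

With $\nu=\log_2K$, the doubling condition implies

$$a_k\le K(k/j)^\nu a_j\qquad(j\le k). \tag{A.8}$$

In particular, the profile grows at most polynomially, and $a_k$ is at most a power of $\log n$.

By (C2) and polarization, the $j$th Taylor coefficient of a unit projection of the score has $L^4$ norm at most $(j+1)(eKa_{j+1})^{j+1}$. This is bounded for $j=0,1$. For $2\le j\le k+1$ it is at most $(Ca_k)^{j-1}$, because $a_{j+1}^2\le C^j$ and $a_{j+1}\le Ka_k$. Thus (A2) holds with $q=4$, $\gamma=Ca_k$ and a larger $K$. Condition (A1) follows from (C1). Since $\Xi$ is positive definite, both conditions also hold in the submodel $\mathcal A$. The sandwich variances of unit projections are bounded above and away from zero.

(a) If $c$ is small and $n$ is large, Lemma A.3 gives (2.4) for each group, with probability tending to one. Given the pilots, the $L$ estimators are independent and identically distributed. Theorem 1(b) applies along every sequence of pilots satisfying (2.4), and hence uniformly over them. The Student statistic therefore converges to $t_{L-1}$. The length is $O_p(n^{-1/2})$ because $s_n^2=O(1/n)$.

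(b) Here $n_0/n\to0$ and $\gamma^2\tau^2\le Ca_k\sqrt{(p+k)/n}\to0$. So (2.4) again holds with probability tending to one. Condition on such pilots.

By (2.5) and Chebyshev's inequality,

$$\Pr(|\hat\beta_j^{(l)}-\beta_j^*|\ge\lambda/2)\le Cn^{-2\delta}.$$

The median has an error this large with probability at most $2^L(Cn^{-2\delta})^{L/2}=o(1/n)$. A union bound over the $p\le n$ coordinates gives $\Pr(\hat{\mathcal A}=\mathcal A)\to1$.

On that event, $\hat\beta^{\rm sel}_{\mathcal A}$ equals the estimator (2.3) for the fixed submodel $\mathcal A$. Its remainder in (2.5) is $o_p(n^{-1/2})$, since $\gamma^2p/n\to0$. Its linear term averages $n(1-o(1))$ independent variables with bounded fourth moments. Lyapunov's theorem gives (2.6). □

### Proof of Theorem 3

Let $d=\lceil\Lambda p^*\rceil$, where $\Lambda$ is a large constant. Choose $C_\delta$ so that $p\ge d+1$. We consider

$$g_f(x;b)=x^Tb+x_1f(b_2,\dots,b_{d+1}).$$

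Call a smooth function $f$ *admissible* if

$$|D^jf(\theta)[v,\dots,v]|/j!\le n^{-\delta/3}a_j^j\qquad\text{for }j\ge1,\ \|\theta\|\le n+1,\ \|v\|=1. \tag{A.9}$$

For large $n$, such an $f$ is $1/2$-Lipschitz on that ball. By Section 4.1, $g_f$ then satisfies (C1)–(C3) throughout $\Theta$, with $K$ depending only on $h$ and the profile.

*Step 1: two priors.* Let $H$ be the smooth centered Gaussian field on $\mathbb R^d$ with covariance

$$\kappa(\theta,\theta')=\exp\Big(-\frac{\|\theta-\theta'\|^2}{2r^2}\Big),\qquad r^2=\frac{e^{-6}d}{4nk}.$$

Independently, draw $\theta\sim N(\mathbf 1,I_d/n)$. Put $\lambda=n^{-\delta}$ and $w=\lambda/\sqrt d$. Define two joint priors for $f$ and $\beta^*$:

$$\mathcal H_0:\quad f=w\{H+\sqrt d\,\kappa(\cdot,\theta)\},\qquad\beta^*=(0,\theta,0,\dots,0);$$

$$\mathcal H_1:\quad f=wH,\qquad\beta^*=(\lambda,\theta,0,\dots,0).$$

Since $d=O(n)$, both priors give $\beta^*\in\Theta_\delta$ with probability tending to one.

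*Step 2: admissibility.* The spectral measure of $H$ is $N(0,r^{-2}I)$. In the spectral representation, $D^jH(t)[v,\dots,v]$ corresponds to $\xi\mapsto(i\xi^Tv)^je^{i\xi^Tt}$. Gaussian moment bounds show that, for $\|v\|\le1$, its standard deviation is at most $\sigma_j=(C/r)^j\sqrt{j!}$. Its $L^2$ increments are at most $\sigma_j(\|t-t'\|/r+\|v-v'\|)$.

Dudley's bound now shows that its expected absolute supremum over $\|t\|\le n+1$ and $\|v\|\le1$ is at most $C\sigma_j\sqrt{d\log n}$. Apply Markov's inequality with the factor $2^j\sqrt{\log n}$, and sum over $j$. The corresponding derivatives of $\kappa(\cdot,\theta)$ are bounded by $\sigma_j$. Under either prior, with probability tending to one, the left side of (A.9) is therefore at most

$$n^{-\delta}(\log n)\frac{(C/r)^j}{\sqrt{j!}}\le n^{-\delta}(\log n)\Big(Ca_k\sqrt{\frac k{\Lambda j}}\Big)^j\qquad\text{for all }j\ge1.$$

For large $n$, the constant $C$ here does not depend on $\Lambda$.

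For $j\ge k$, the last power is at most $a_j^j$ once $\Lambda\ge C^2$. For $j<k$, (A.8) bounds it by

$$a_j^j\,(\vartheta k/j)^{(\nu+1/2)j}\le a_j^j\,e^{(\nu+1/2)\vartheta k},$$

where $\vartheta\to0$ as $\Lambda\to\infty$. Choose $\Lambda$ so that the exponential is at most $n^{\delta/2}$. Then $f$ is admissible with probability tending to one under both priors.

*Step 3: the priors cannot be distinguished, even when $f$ is revealed.* Under both priors,

$$y_i=\{\lambda+wH(\theta)\}x_{i1}+\sum_{j=1}^d\theta_jx_{i,j+1}+\varepsilon_i .$$

Deleting the term $wH(\theta)$ changes either joint law of $(f,\text{data})$ by at most $w\sqrt n\le n^{-\delta}a_k=o(1)$ in total variation. We work with these modified laws.

The data now have the same distribution under both priors, and under $\mathcal H_1$ they are independent of $f$. By the Cameron–Martin formula, the shift $\sqrt d\,\kappa(\cdot,\theta)$ has likelihood ratio $\exp\{\sqrt d\,H(\theta)-d/2\}$. The likelihood ratio of $\mathcal H_0$ to $\mathcal H_1$ is its average over the posterior of $\theta$ given the data. Consequently,

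$$1+\chi^2(\mathcal H_0,\mathcal H_1)=E\exp\{d\,\kappa(\theta,\theta')\},$$

where $\theta$ and $\theta'$ are conditionally independent draws from that posterior.

Let $X$ consist of design columns $2,\dots,d+1$. Given the data, $\theta-\theta'$ is $N(0,2(X^TX+nI)^{-1})$. Hadamard's inequality and independence of the columns give $E\det(X^TX+nI)\le(2n)^d$. A ball of radius $s$ in $\mathbb R^d$ has volume at most $(2\pi es^2/d)^{d/2}$. Bounding the normal density by its maximum gives

$$\Pr\big(\|\theta-\theta'\|^2\le e^{-6}d/n\big)\le\Big(\frac{2\pi e^{-5}}n\cdot\frac{2n}{4\pi}\Big)^{d/2}=e^{-5d/2}.$$

Outside this event, $\kappa(\theta,\theta')\le e^{-2k}\le n^{-2}$. Since $d\to\infty$ and $d=O(n)$,

$$\chi^2(\mathcal H_0,\mathcal H_1)\le e^{-3d/2}+e^{d/n^2}-1\to0 .$$

*Step 4: a fixed model.* Give the two original priors equal weight. By Step 3, the Bayes error for deciding between $\beta_1^*=0$ and $\beta_1^*=\lambda$, from $f$ and the data, tends to $1/2$.

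Suppose that every admissible $f$ allowed a test with error below $1/3$, uniformly over the vectors in $\Theta_\delta$ with $\beta_1^*\in\{0,\lambda\}$. Conditioning on $f$ and using Steps 1 and 2 would bound the Bayes error by $1/3+o(1)$, a contradiction. So for all large $n$, some admissible $f$ allows no such test.

An estimator gives a test by comparison with $\lambda/2$, and a selector gives a test according to whether it contains the index 1. Both inequalities therefore hold for $g=g_f$. □
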